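# Payoff dynamics models for generalized Nash equilibrium seeking with forward-looking agents

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies generalized Nash equilibrium seeking in population games whose agents anticipate the payoff mechanism. Agents revise at Poisson times and maximize future payoffs, and each population has its own nonincreasing discount function. We first determine which time preferences the primal-dual payoff dynamics model of Martinez-Piazuelo, Quijano and Ocampo-Martinez tolerates. All perfect foresight paths converge, for all smooth strongly stable games and all admissible constraints and price rates, if and only if a renewal measure built from the time preference has a convex density. Exponential and hyperbolic discounting pass this test, whereas a hard planning horizon of any length fails it. We then design a time-varying model, with strategy-specific tolls, that needs no such condition. For every Lipschitz stable game played by forward-looking populations under feasible closed convex constraints, every rational expectations path converges almost surely to the least-norm generalized Nash equilibrium. The toll rule uses neither the game nor the time preferences.

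*Key words:* Game theory; Payoff dynamics models; Perfect foresight dynamics; Passivity.

## 1 Introduction

Population games describe how large groups of agents choose among finitely many strategies (Sandholm 2010). A coordinator can influence these choices through a payoff dynamics model (PDM), a causal system that turns the observed strategic distribution into payoffs (Fox & Shamma 2013, Park et al. 2019). Martinez-Piazuelo et al. (2022) use this idea to enforce shared constraints. Their PDM adjusts one price per constraint, and it makes the generalized Nash equilibria (GNE) of smooth stable games asymptotically stable.

This guarantee concerns myopic agents, who react only to current payoffs. However, a published pricing rule makes prices predictable, and firms or automated chargers can be expected to plan ahead. Present behavior then depends on future prices, which depend on present behavior. The closed loop becomes a forward-backward system whose solutions need not be unique. In the spirit of Lucas (1976), we ask whether a PDM still works once the agents understand it.

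*Contributions:* We answer this question for agents who revise at Poisson times and have arbitrary nonincreasing discount functions.

1. We identify a condition on time preferences, called *renewal convexity*, under which all perfect foresight paths of the primal-dual PDM have bounded prices and converge to the GNE set (Theorem 1). The result is global. It allows different time preferences across populations, as well as myopic populations with bounded monotone protocols. The game must be strongly stable in the forward-looking populations.
2. We show that the condition is exact. Whenever it fails, there are a smooth strongly stable game, affine constraints and admissible price rates with a periodic perfect foresight path that is never feasible (Theorem 2).
3. For societies of forward-looking populations, we design a PDM that works for *all* time preferences and all Lipschitz stable games (Theorem 3). Convergence holds along every rational expectations path, including random self-fulfilling ones. This PDM uses a growing gain and a toll for each strategy of each population, but the tolls stay bounded.

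*Related work:* The forward-looking model is the perfect foresight dynamics of Matsui & Matsuyama (1995), extended to general discount functions. With memoryless payoffs, it has been analyzed for potential games (Hofbauer & Sorger 1999) and supermodular games (Oyama et al. 2008). We also recall work by V. Rapp on negative definite games, which we could not consult. Long-time convergence in mean field games is known under monotonicity-type or potential assumptions (Cirant & Porretta 2021, Höfer 2026). Closest to our setting, Barreiro-Gomez & Park (2025) prove a turnpike property for undiscounted optimal revision in strongly stable games with an interior equilibrium. In these works, the agents do not face a feedback mechanism with its own state.

The anticipatory payoffs of Fox & Shamma (2013) and Jeng & Martins (2026) extrapolate from the past, so their loops remain causal. Zhang et al. (2025) steer no-regret learners in unknown games, which is a different behavioral model.

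Our proofs borrow the price storage function of Martinez-Piazuelo et al. (2022) and the Lyapunov function of Hofbauer & Sandholm (2009). The operator $I-H\star$ below has the form of a multiplier of Zames & Falb (1968), and our tracking estimate adapts the duality computation of Lasry & Lions (2007). The new PDM combines two classical devices, proximal anchoring and Tikhonov regularization (Facchinei & Pang 2003, Chapter 12).

Sections 2 and 3 introduce the model and the problem. Section 4 presents the two PDMs, and Section 5 states the main results. Section 6 gives an example, Section 7 concludes, and Section 8 contains the proofs.

*Notations:* We write $|\cdot|$ for the Euclidean norm, $x\cdot y$ for the inner product, and $s_+=\max(s,0)$. For a measure $\nu$ on $(0,\infty)$, let $(\nu\star p)(t)=\int p(t+s)\,\nu(ds)$. The letter $C$ denotes constants that do not depend on time and may change from line to line. Relations involving derivatives hold almost everywhere.

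## 2 Population games and revision dynamics

### 2.1 Population games

Let $\mathcal P$ be a finite set of populations. Population $k$ has mass $m^k>0$ and $n^k$ strategies, and its state lies in $\Delta^k=\{x^k\in\mathbb R^{n^k}_{\ge0}:\sum_i x_i^k=m^k\}$. Let $\Delta=\prod_k\Delta^k\subset\mathbb R^n$. A game is a map $f:\Delta\to\mathbb R^n$.

**Definition 1** The game $f$ is *stable* if $(x-y)\cdot(f(x)-f(y))\le0$ for all $x,y\in\Delta$. It is *strongly stable in* $\mathcal F\subseteq\mathcal P$ if, for some $\varepsilon>0$,
$$(x-y)\cdot(f(x)-f(y))\le-\varepsilon\sum_{k\in\mathcal F}|x^k-y^k|^2,\qquad\forall x,y\in\Delta.$$
It is *strongly stable* if this holds with $\mathcal F=\mathcal P$. □

The incentive to deviate under a payoff vector $p$ is measured by the gap $G(x,p)=\max_{y\in\Delta}(y-x)\cdot p$. We use the same symbol for a single population.

### 2.2 Revision dynamics

Let $p(t)\in\mathbb R^n$ be the payoff at time $t$. The populations in a set $\mathcal F\subseteq\mathcal P$ are forward-looking, and the others are myopic. A myopic population follows an impartial pairwise comparison protocol:
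$$\dot x_i^k=\sum_j\Big(x_j^k\phi_i^k(p_i^k-p_j^k)-x_i^k\phi_j^k(p_j^k-p_i^k)\Big).\tag{1}$$

An agent of population $k\in\mathcal F$ revises at the rings of a Poisson clock of rate $R^k>0$. She gives weight $D^k(s)$ to payoffs received $s$ time units ahead. Her choice matters only until the next ring, so she compares the entries of
$$v^k(t)=(K^kp^k)(t):=\int_0^\infty R^ke^{-R^ks}D^k(s)\,p^k(t+s)\,ds.\tag{2}$$
Her choice does not restrict later choices, so non-exponential discounting raises no issue of time consistency. If $y^k(t)\in\Delta^k$ describes the choices of the revising agents, then
$$\dot x^k=R^k(y^k-x^k).\tag{3}$$
We call $(R^k,D^k)$ the *time preference* of population $k$.

**Standing Assumption 1** Each $\phi_j^k$ is bounded, Lipschitz and nondecreasing, and vanishes exactly on $(-\infty,0]$. Each $D^k:[0,\infty)\to[0,1]$ is nonincreasing and right-continuous, with $D^k(0)=1$. □

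To a time preference $(R,D)$ we associate two measures on $(0,\infty)$ and a number:
$$H(ds)=-e^{-Rs}\,dD(s),\qquad u=\sum_{j\ge1}H^{*j},\qquad\chi=1-H((0,\infty)).\tag{4}$$
Here $H^{*j}$ is the $j$-fold convolution, so $u$ is the renewal measure of $H$.

**Lemma 1** *It holds that $\int e^{Rs/2}H(ds)<1$, $\int e^{Rs/2}u(ds)<\infty$ and $K1=\chi>0$. Let $p$ be continuous with polynomial growth, let $v=Kp$, and let $U(t)=\int_0^\infty Re^{-Rs}p(t+s)\,ds$. Then*
$$v=U-H\star U,\qquad U=v+u\star v,\qquad v-\dot v/R=p-H\star p.\tag{5}$$
□

## 3 Problem statement

Let $\mathcal X$ be the set of allowed states. As in Martinez-Piazuelo et al. (2022), we use the variational notion of equilibrium,
$$\mathrm{GNE}(f,\mathcal X)=\{x\in\Delta\cap\mathcal X:(y-x)\cdot f(x)\le0,\ \forall y\in\Delta\cap\mathcal X\}.$$
The next assumption is taken from that paper. We need it only for the primal-dual PDM.

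**Assumption 2** The game $f$ is continuously differentiable, and $\mathcal X=\{x:h(x)=0,\ g(x)\le0\}$. Each $h_l$ is affine, and each $g_q$ is convex and twice continuously differentiable. The gradients of the $h_l$ and of the mass constraints are linearly independent. Some $\tilde x\in\Delta$ with positive entries satisfies $h(\tilde x)=0$ and $g(\tilde x)<0$. □

**Definition 2** Fix a PDM and an initial condition. A *rational expectations path* consists of a filtered probability space, with filtration $(\mathcal I_t)$, and progressively measurable processes $y^k$, $k\in\mathcal F$, with the following property. If $x$ and $p$ are generated by (1), (3) and the PDM, then, for almost every $t$, almost surely,
$$y^k(t)\in\arg\max_{y\in\Delta^k}\ y\cdot\mathbb E[v^k(t)\mid\mathcal I_t],\qquad\forall k\in\mathcal F.$$
A *perfect foresight path* is a deterministic rational expectations path. □

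The coordinator cannot choose the expectations of the agents. The problem is therefore to make *every* such path converge to $\mathrm{GNE}(f,\mathcal X)$. The toll $f(x)-p$ must be computed from the history of $x$ and from $\mathcal X$, without knowledge of $f$ or of the time preferences.

## 4 Proposed approach

Let $c=(h,g)$, let $J_c$ be its Jacobian, and let $\xi=(\mu,\lambda)$. The *primal-dual PDM* of Martinez-Piazuelo et al. (2022) is
$$\begin{aligned}p&=f(x)-J_c(x)^\top\xi,\\ \dot\mu_l&=\vartheta_l(h_l(x)),\\ \dot\lambda_q&=\theta_q^+(g_q(x))-\lambda_q\theta_q^-(-g_q(x)),\end{aligned}\tag{6}$$
with $\lambda(0)\ge0$, so that $\lambda(t)\ge0$ for all $t$. The price rates are any locally Lipschitz functions such that $\vartheta_l(s)$ has the sign of $s$, and $\theta_q^\pm\ge0$ vanishes exactly on $(-\infty,0]$.

As an alternative, we propose the *anchored PDM*
$$\begin{aligned}p&=f(x)-\alpha(t)x-\kappa(t)(x-z),\\ \dot z&=\beta(t)\,(\Pi(x)-z).\end{aligned}\tag{7}$$
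Here $\Pi$ is the Euclidean projection onto $\Delta\cap\mathcal X$, $z(0)\in\Delta\cap\mathcal X$, and
$$\alpha(t)=(1+t)^{-1/16},\qquad\beta(t)=(1+t)^{-3/4},\qquad\kappa(t)=(1+t)^{1/8}.$$
The gain $\kappa$ penalizes any anticipated departure from the anchor $z$. The anchor remains feasible and moves slowly. The term $\alpha x$ selects one equilibrium.

The following lemma shows that our convergence statements are not vacuous.

**Lemma 2** *Consider either (6) under Assumption 2, or (7) with $f$ Lipschitz and $\Delta\cap\mathcal X$ nonempty, closed and convex. Then a perfect foresight path exists from every initial condition.* □

## 5 Analysis of the closed-loop systems

**Definition 3** A time preference $(R,D)$ is *renewal-convex* if the measure $u$ in (4) has a convex density on $(0,\infty)$. □

This condition gives a forward-looking population a form of δ-passivity, with a boundary term that depends on future payoffs.

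**Lemma 3** *Let a population with time preference $(R,D)$ respond optimally to a deterministic, locally Lipschitz payoff with $|p|+|\dot p|\le C(1+t)$. Let $0<\varrho\le R/2$ and $w(t)=\int_0^\infty e^{-\varrho s}|\dot p(t+s)|\,ds$.*

*(a) It holds that $\dot x\cdot p\ge R\,G(x,p)-Cw$.*

*(b) If $(R,D)$ is renewal-convex, then $\int_0^T\dot x\cdot\dot p\,dt\ge-C(w(0)+w(T))$ for all $T\ge0$.* □

**Theorem 1** *Consider the PDM (6) under Assumption 2. Let $f$ be strongly stable in $\mathcal F$, and let $(R^k,D^k)$ be renewal-convex for all $k\in\mathcal F$. Then, along every perfect foresight path, $\xi$ is bounded and $\operatorname{dist}(x(t),\mathrm{GNE}(f,\mathcal X))\to0$.* □

**Remark 1** Mere stability is not enough in Theorem 1. Take one forward-looking population with three strategies. Let the rows of $A$ be an orthonormal basis of $\mathbf 1^\perp$, and let $J$ be the planar rotation by $\pi/2$. Set $f(x)=A^\top JAx$, $h(x)=Ax$ and $\dot\mu=h(x)$. Let $x$ follow a small circle around the barycenter with $A\dot x=-JAx$, and let $\mu=JAx$. Then (6) holds with $p\equiv0$, so this is a perfect foresight path. It is never feasible. □

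The condition on time preferences cannot be weakened.

**Theorem 2** *Suppose that $(R,D)$ is not renewal-convex. Then there exist a $C^\infty$ strongly stable game for one population with this time preference, affine equality constraints satisfying Assumption 2, and strictly increasing Lipschitz rates $\vartheta_l$, such that (6) has a periodic perfect foresight path with $\inf_t|h(x(t))|>0$.* □

Thus, the primal-dual PDM is guaranteed to work in all strongly stable games, for all admissible constraints and rates, exactly for the renewal-convex time preferences. The next result classifies some common cases.

**Proposition 1** *(a) If $D$ is a mixture of the functions $e^{-\rho s}$, $\rho\ge0$, then $(R,D)$ is renewal-convex for every $R$.*

*(b) If $D$ has a jump, then $(R,D)$ is not renewal-convex for any $R$.*

*(c) If $D(s)=(1-s/T)_+^3$, then $(R,D)$ is renewal-convex for all sufficiently large $R$.* □

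The anchored PDM removes the obstructions of both Theorem 2 and Remark 1.

**Theorem 3** *Consider the PDM (7). Let all populations be forward-looking, with arbitrary time preferences. Let $f$ be Lipschitz and stable, and let $\Delta\cap\mathcal X$ be nonempty, closed and convex. Let $x^\circ$ be the least-norm element of $\mathrm{GNE}(f,\mathcal X)$. Then, along every rational expectations path, almost surely, $x(t)\to x^\circ$, the toll $f(x)-p$ is bounded, and $G(x(t),p(t))\to0$.* □

**Remark 2** Let $i$ and $j$ be strategies of one population that are both used at $x^\circ$. Since $G\to0$, the difference of their tolls tends to $f_i(x^\circ)-f_j(x^\circ)$. The same difference is charged at any equilibrium of (6) with state $x^\circ$. Hence, the growing gain leaves no lasting distortion among the strategies in use. □

## 6 An illustrative application example

Consider the constrained Cournot game of Martinez-Piazuelo et al. (2022), in which each population allocates one company's output among several markets. Its fitness has the form $f(x)=b-Sx-\nabla Q(x)$, where $Q$ is a convex cost that we take to be twice continuously differentiable. The matrix $S$ is the sum of a positive diagonal matrix and a positive semidefinite one, so $f$ is strongly stable. Let the market constraints satisfy Assumption 2, and let each small unit of output be allocated with foresight.

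If $D(s)=e^{-\rho s}$, then $u$ has the convex density $\rho e^{-Rs}$. A hyperbolic discount function $(1+as)^{-b}$, with $a,b>0$, is a gamma mixture of exponentials. By Theorem 1, the primal-dual PDM therefore reaches the GNE for any combination of exponential, hyperbolic and myopic companies, without retuning.

A receding-horizon optimizer has $D(s)=e^{-\rho s}\mathbf 1_{[0,T)}(s)$. This is not renewal-convex, however long the horizon. Theorem 2 does not say that this particular game cycles, but it shows that strong stability alone cannot exclude cycles. There are two remedies. The companies can taper their horizons and revise often enough, as in Proposition 1(c). Alternatively, if all companies are forward-looking, the coordinator can use (7).

## 7 Concluding remarks

We have characterized the time preferences under which primal-dual pricing withstands perfect foresight in strongly stable games. We have also given a PDM that withstands all time preferences and all rational expectations in Lipschitz stable games.

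Several questions remain open. Theorem 1 does not cover random expectations, and Theorem 3 does not cover myopic populations. The games of Theorem 2 may need many strategies and constraints, and we do not claim that all their paths cycle. The schedules in (7) are slow and have not been optimized. Finite populations, whose agents can individually move prices, are not treated.

## 8 Proofs

### 8.1 Proof of Lemma 1

The measure $-dD$ has mass at most one and no atom at zero. This gives the first bound, and the second follows by summing a geometric series. By Fubini's theorem,
$$(H\star U)(t)=\int_0^\infty Re^{-Rs}(1-D(s))\,p(t+s)\,ds=U(t)-v(t).$$
Taking $p=1$ gives $K1=\chi$. Iterating $U=v+H\star U$ gives the second identity, because $H^{*j}\star U\to0$. The third follows from $U-\dot U/R=p$. ■

### 8.2 Proof of Lemma 2

We use a fixed-point argument, as in Oyama et al. (2008). The speeds in (1) and (3) are bounded by a constant $L$. Let $\mathcal Z$ be the set of $L$-Lipschitz paths in $\Delta$ with the given initial state. It is convex, and compact under locally uniform convergence.

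For $x\in\mathcal Z$, either PDM produces a payoff that depends continuously on $x$ and satisfies $|p|\le C(1+t)$. Hence, $v$ also depends continuously on $x$. Assign to $x$ all solutions of (1) and (3) driven by this payoff and by measurable optimal choices $y$. This is a nonempty convex subset of $\mathcal Z$.

Optimality of $y^k$ means that $\int_0^Ty^k\cdot v^k\,dt=m^k\int_0^T\max_iv_i^k\,dt$ for all $T$. This condition is preserved when $y$ converges weakly and $v$ converges locally uniformly. The correspondence thus has a closed graph, and the Kakutani-Fan-Glicksberg theorem gives a fixed point. ■

### 8.3 Proof of Lemma 3

(a) By (3) and optimality, $\dot x\cdot v=R\,G(x,v)$. By (2), $|v-\chi p|\le w$. The claim follows because $G$ is Lipschitz and positively homogeneous in its second argument.

(b) From (3) and $\ddot U=R(\dot U-\dot p)$,
$$\dot x\cdot\dot p=\frac{d}{dt}(x\cdot\dot U)-y\cdot\ddot U.$$
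Moreover, $|\dot U|\le Rw$ and $\ddot U=\ddot v+u\star\ddot v$. It therefore suffices to bound $\int_0^Ty\cdot\ddot v\,dt$ and $\int_0^Ty\cdot(u\star\ddot v)\,dt$ from above.

Let $M(t)=\max_yy\cdot v(t)$. The function $s\mapsto M(s)-y(t)\cdot v(s)$ is nonnegative and vanishes at $s=t$. Hence, $\dot M=y\cdot\dot v$ almost everywhere, and, for $a>0$,
$$\begin{aligned}y(t)\cdot\int_0^a(a-s)\ddot v(t+s)\,ds&=y(t)\cdot\big(v(t+a)-v(t)-a\dot v(t)\big)\\&\le M(t+a)-M(t)-a\dot M(t).\end{aligned}$$
The integral of the right-hand side over $[0,T]$ is $\int_0^a(a-s)(\dot M(T+s)-\dot M(s))\,ds$. Since $|\dot M|\le Cw$ and $w(t+s)\le e^{\varrho s}w(t)$,
$$\int_0^T\!y(t)\cdot\!\int_0^a(a-s)\ddot v(t+s)\,ds\,dt\le C(w(0)+w(T))\int_0^a(a-s)e^{\varrho s}ds.\tag{8}$$

Dividing (8) by $a^2/2$ and letting $a\to0$ bounds the first integral. For the second, the density of $u$ is convex, nonnegative and integrable. It therefore equals $\int(a-s)_+\,\nu(da)$, where $\nu\ge0$ is its second derivative. Integrate (8) against $\nu(da)$ and use $\int e^{\varrho s}u(ds)<\infty$. ■

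### 8.4 Proof of Theorem 1

Let $\Lambda=\sum_q\lambda_q$ and $d=\sum_q\lambda_q\theta_q^-(-g_q)$. Since $\Delta$ is compact and $\dot x$ is bounded,
$$\dot\Lambda\le C-d,\qquad|\dot\xi|\le C(1+d),\qquad|\xi|+|p|+|\dot p|\le C(1+t).\tag{9}$$
Fix $\varrho>0$ with $\varrho\le R^k/2$ for all $k\in\mathcal F$. Define $w$ as in Lemma 3, using the full payoff vector.

*Step 1: A dissipation inequality.* Consider a myopic population and omit its index. Let $\Psi_j(s)=\int_0^s\phi_j$ and $N_i=\sum_j\Psi_j(p_j-p_i)$, and set
$$\sigma=\sum_{i,j}x_i\phi_j(p_j-p_i)\Psi_j(p_j-p_i).$$
If $p_j>p_i$, then $N_i-N_j\ge\Psi_j(p_j-p_i)$. Therefore,
$$\frac d{dt}(x\cdot N)=\dot x\cdot\dot p+\dot x\cdot N\le\dot x\cdot\dot p-\sigma.\tag{10}$$

For the PDM, let $\Theta_q^\pm(s)=\int_0^s\theta_q^\pm$ and
$$Q=\sum_l\int_0^{h_l}\vartheta_l(s)\,ds+\sum_q\big(\Theta_q^+(g_q)+\lambda_q\Theta_q^-(-g_q)\big)\ge0.$$
Differentiation gives
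$$\dot x\cdot\dot p+\dot Q=\dot x\cdot\frac d{dt}f(x)-\sum_q\lambda_q\big(\dot x\cdot\nabla^2g_q\,\dot x+\theta_q^-(-g_q)\Theta_q^-(-g_q)\big).$$
Define the nonnegative dissipation
$$\Gamma=\varepsilon\sum_{k\in\mathcal F}|\dot x^k|^2+\sum_{k\notin\mathcal F}\sigma^k+\sum_q\lambda_q\big(\dot x\cdot\nabla^2g_q\,\dot x+\theta_q^-(-g_q)\Theta_q^-(-g_q)\big).$$
Strong stability in $\mathcal F$, (10) and Lemma 3(b) yield
$$\int_0^T\Gamma\,dt\le C(1+w(T)).\tag{11}$$

*Step 2: The total dissipation is finite.* Each $\nabla^2g_q$ is bounded and positive semidefinite, so $|\nabla^2g_q\,\dot x|^2\le C\,\dot x\cdot\nabla^2g_q\,\dot x$. Differentiating (6) then gives
$$|\dot p|\le C\big(1+d+\sqrt{\Lambda\Gamma}\big).\tag{12}$$
For $0<\delta\le\min(1,\varrho/2)$, let $I_\delta=\int_0^\infty e^{-\delta t}\Gamma\,dt$, which is finite by (9). Integrating (11) against $\delta e^{-\delta T}dT$ gives
$$I_\delta\le C+C\delta\int_0^\infty e^{-\delta t}|\dot p|\,dt.$$
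By (9), $\Lambda(T)+\int_0^Td\,dt\le C(1+T)$. Thus, $\delta\int e^{-\delta t}d\,dt\le C$ and $\delta^2\int e^{-\delta t}\Lambda\,dt\le C$. Now (12) and the Cauchy-Schwarz inequality give $I_\delta\le C+C\sqrt{I_\delta}$, uniformly in $\delta$. Hence, $\int_0^\infty\Gamma\,dt<\infty$.

For every $\delta>0$ there is $C_\delta$ such that $|\dot x|\le\delta+C_\delta\Gamma$. For myopic populations, this follows from $\phi_j(s)\le\phi_j(a)+\phi_j(s)\Psi_j(s)/\Psi_j(a)$ with small $a>0$. Consequently,
$$\lim_{t\to\infty}\int_t^{t+L}|\dot x|\,ds=0,\qquad\forall L>0.\tag{13}$$

*Step 3: The prices are bounded.* Let $\Phi(\xi)=\max_{y\in\Delta}(-\xi\cdot c(y))$. If $\lambda\ge0$ is nonzero, the point $\tilde x$ shows that $\Phi(\xi)>0$. If $\lambda=0$ and $\mu\ne0$, a small perturbation of $\tilde x$ shows the same, by linear independence. By homogeneity, $\Phi(\xi)\ge c_0|\xi|$ for some $c_0>0$.

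Let $Z=\Phi(\xi)+\xi\cdot c(x)\ge0$. Convexity of $\xi\cdot c$ gives $Z\le G(x,p)+C$. A myopic population satisfies
$$\dot x\cdot p=\sum_{i,j}x_i\phi_j(p_j-p_i)(p_j-p_i)\ge\min_j\phi_j(1)\,(G(x,p)-m).$$
Combining this with Lemma 3(a), we obtain, for some $c_1>0$,
$$\dot Z\le C|\dot\xi|+(f(x)-p)\cdot\dot x\le-c_1Z+C(1+d+w).$$

Let $\bar d(t)=\int_0^\infty e^{-\varrho s}d(t+s)\,ds$, and define $\bar\Lambda$ likewise. Let $\hat\Gamma(t)=\int_0^\infty e^{-\varrho s}(1+s)\Gamma(t+s)\,ds$, which is integrable. By (9) and (12),
$$\dot{\bar\Lambda}\le C-\bar d,\qquad w\le C\big(1+\bar d+(1+\Lambda)\hat\Gamma\big).$$
For a sufficiently large $C_1\ge1$, the function $Y=2Z/c_1+C_1(\Lambda+\bar\Lambda)$ therefore satisfies
$$\dot Y\le-2Z+C+C(1+\Lambda)\hat\Gamma.\tag{14}$$

Next, let $\Omega(x)=\sum_lh_l(x)\vartheta_l(h_l(x))$. By (6), $\dot\xi\cdot c(x)\ge\Omega(x)\ge0$. Fix $L>0$. Since $\Phi(\xi(t-L))\ge-\xi(t-L)\cdot c(x(t))$, (9) and (13) give, as $t\to\infty$,
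$$\begin{aligned}\Phi(\xi(t))-\Phi(\xi(t-L))&\le Z(t)-\int_{t-L}^t\dot\xi(s)\cdot c(x(t))\,ds\\&\le Z(t)-L\Omega(x(t))+o(1)\Big(1+\int_{t-L}^td(s)\,ds\Big).\end{aligned}$$
Set $X(t)=Y(t)+\int_{t-L}^t(\Phi(\xi)+\Lambda/L)\,ds$. The term $\Lambda/L$ contributes at most $C-L^{-1}\int_{t-L}^td(s)\,ds$ to $\dot X$. With (14), it follows that, for all large $t$,
$$\dot X\le C_2-Z-L\Omega(x)+C(1+\Lambda)\hat\Gamma,\tag{15}$$
where $C_2$ does not depend on $L$.

Choose $L$ such that $L\Omega(x)\ge C_2$ whenever $x\in\Delta$ and $|h(x)|\ge c_0/4$. The last term of $\Gamma$ gives $\sum_q\lambda_q(-g_q)_+\le c_0|\xi|/4+C\Gamma$. Hence, when $|h(x)|<c_0/4$,
$$Z\ge c_0|\xi|-|\xi||h(x)|-\sum_q\lambda_q(-g_q)_+\ge c_0|\xi|/2-C\Gamma.$$
In both cases, (15) implies $\dot X\le C(1+X)(\Gamma+\hat\Gamma)$ whenever $t$ is large and $|\xi(t)|\ge2C_2/c_0$.

Finally, $|\dot\xi|\le C(1+|\xi|)$, so $1+|\xi|$ changes by a bounded factor over intervals of length $L$. Thus, $1+X(t)$ and $1+|\xi(t)|$ are within constant factors of each other. Above a fixed level, the derivative of $\log(1+X)$ is therefore bounded above by an integrable function. Hence, $X$ and $\xi$ are bounded.

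*Step 4: Limit points.* Let $t_j\to\infty$ with $(x,\xi)(t_j)\to(x^*,\xi^*)$. By (13), $x(t_j+\cdot)\to x^*$ locally uniformly. Thus, $\xi(t_j+\cdot)$ converges to the solution of (6) with $x$ frozen at $x^*$. That solution is bounded, which forces $h(x^*)=0$ and $g(x^*)\le0$. Integrability of $\Gamma$ forces $\lambda_q^*g_q(x^*)=0$. The limit solution is therefore constant, and $p(t_j+\cdot)\to p^*=f(x^*)-J_c(x^*)^\top\xi^*$.

For $k\notin\mathcal F$, integrability of $\sigma^k$ gives $G(x^{*k},p^{*k})=0$. For $k\in\mathcal F$, the same equality follows from $v^k(t_j+\cdot)\to\chi^kp^{*k}$, the identity $R^kG(x^k,v^k)=\dot x^k\cdot v^k$, and (13). Hence, for $y\in\Delta\cap\mathcal X$,
$$(y-x^*)\cdot f(x^*)\le\xi^*\cdot J_c(x^*)(y-x^*)\le\xi^*\cdot(c(y)-c(x^*))\le0.$$
Thus, $x^*\in\mathrm{GNE}(f,\mathcal X)$. ■

### 8.5 Proof of Theorem 2

We first construct a periodic payoff whose optimal response violates δ-passivity. We then choose the constraints so that this payoff, with the prices added back, is generated by a strongly stable game.

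*Step 1: A payoff wave.* A measure with a nonnegative second distributional derivative has a convex density. Hence, there is $\psi\in C_c^\infty(0,\infty)$ with $\psi\ge0$ and $\int\psi''du<0$. Extend $\psi$ from $[0,T]$ to a $T$-periodic function, with $T$ beyond its support. Add $\epsilon(1-\cos\omega s)$, where $\omega=2\pi/T$, and call the sum $\gamma$. Since $u$ is finite, for large $T$ and small $\epsilon>0$,
$$b:=-\gamma''(0)-\int\gamma''\,du>0.$$
The function $\gamma$ is positive outside $T\mathbb Z$ and equals $\epsilon(1-\cos\omega s)$ near zero. Set $U=-\gamma-u\star\gamma$ and $P=U-U'/R$. By Lemma 1,
$$KP=-\gamma,\qquad U''(0)=b.$$

*Step 2: The kernels that prices can generate.* Call $(\eta,\vartheta)$ *admissible* if:

- $\eta$ is a nonzero $T$-periodic trigonometric polynomial with zero mean;
- $\vartheta$ is Lipschitz and strictly increasing, with $\vartheta(0)=0$;
- $\vartheta\circ\eta$ has zero mean.

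Define
$$k_{\eta,\vartheta}(\tau)=\frac1{2T}\int_0^T\big(\eta'(t+\tau)+\eta'(t-\tau)\big)\vartheta(\eta(t))\,dt.$$
We claim that finite sums of admissible kernels uniformly approximate every continuous, even, $T$-periodic function that has zero mean and vanishes at zero.

Adding an affine function to $\vartheta$ leaves $k_{\eta,\vartheta}$ unchanged. Monotonicity can thus be arranged by adding a large multiple of the identity, so the finite sums form a linear space. Its closure contains the kernel with $\vartheta(s)=s^2$. To see this, use $s^2-c_r\min(1,|s|/r)$ on the range of $\eta$, with $c_r$ chosen to give zero mean. As $r\to0$, its composition with $\eta$ tends in $L^1$ to $\eta^2$ minus a constant, because $\eta$ has finitely many zeros per period.

For $j\ge1$, take $\eta(t)=\cos\omega t+\cos j\omega t+\sin(j+1)\omega t$ and $\vartheta(s)=s^2$. Fourier expansion shows that the kernel is
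$$-\frac\omega2\big(\cos\omega\tau+j\cos j\omega\tau-(j+1)\cos(j+1)\omega\tau\big)$$
for $j\ge2$, and twice this expression for $j=1$. By induction, these functions span all differences $\cos j\omega\tau-\cos\omega\tau$. Fejér's theorem proves the claim.

Apply the claim to $\frac12(U''(\tau)+U''(-\tau))-b\cos\omega\tau$. Then replace each integral defining a kernel by a Riemann sum, which amounts to using translates of $\eta$ and positive multiples of $\vartheta$. We obtain finitely many admissible pairs $(\eta_l,\vartheta_l)$ such that
$$B(t,t')=-U''(t'-t)+\sum_l\eta_l'(t)\vartheta_l(\eta_l(t'))$$
satisfies
$$\max_{t,t'}\Big|\tfrac12\big(B(t,t')+B(t',t)\big)+b\cos\omega(t'-t)\Big|<\frac b5.\tag{16}$$
We also include the pairs $(\cos\omega t,\mathrm{id})$ and $(\sin\omega t,\mathrm{id})$. Their joint contribution to $B$ is antisymmetric, so (16) is unaffected.

*Step 3: The path.* Take unit mass and $n$ strategies $i\in\mathbb Z/n\mathbb Z$, and let $s_i=iT/n$. Let $y(t)$ put all mass on $i$ when $|t-s_i|<T/(2n)$ modulo $T$. Let $x$ be the periodic solution of (3), and set $p_i(t)=P(t-s_i)$.

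Then $v_i(t)=-\gamma(t-s_i)$. For large $n$, $y(t)$ is the unique optimal choice, except at the switching times $t_i=s_i-T/(2n)$. At $t_i$, exactly the strategies $i-1$ and $i$ are optimal, and
$$\dot v_i(t_i)-\dot v_{i-1}(t_i)=2\gamma'(T/(2n))>0.\tag{17}$$

For a smooth periodic function $\varphi$, let $[\varphi]=(\varphi(s_i))_i$, and let $\bar\varphi$ be the periodic solution of $\bar\varphi'=R(\varphi-\bar\varphi)$. Since $y(t)\cdot[\varphi]=\varphi(t)+O(\|\varphi'\|_\infty/n)$,
$$x\cdot[\varphi]=\bar\varphi+O(\|\varphi'\|_\infty/n),\qquad\dot x\cdot[\varphi]=\bar\varphi'+O(\|\varphi'\|_\infty/n).\tag{18}$$

For large $n$, the vectors $[\eta_l+\eta_l'/R]$ lie in $\mathbf 1^\perp$. Perturb their entries by at most $1/n$ to obtain linearly independent vectors $a_l\in\mathbf 1^\perp$. The constraints $h_l(x)=a_l\cdot x$ satisfy Assumption 2, with the barycenter as $\tilde x$. By (18), $h_l(x(t))\to\eta_l(t)$ uniformly as $n\to\infty$. The last two pairs of Step 2 then ensure that $\inf_t|h(x(t))|>0$.

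Multiply the positive part of $\vartheta_l$ by a factor $1+o(1)$ so that $\vartheta_l(h_l(x(t)))$ has zero mean. Then $\mu_l(t)=\int_0^t\vartheta_l(h_l(x))\,ds$ is periodic.

*Step 4: A Lipschitz game.* To satisfy (6), the fitness at $x(t)$ must be $F(t)=p(t)+\sum_l\mu_l(t)a_l$. By (18), $\dot x(t)\cdot\dot F(t')\to B(t,t')$ uniformly as $n\to\infty$. Fix $n$ so large that (16) holds for this function in place of $B$. Integrating over $[t,t+\tau]^2$, with $0\le\tau\le T/2$, gives
$$(x(t+\tau)-x(t))\cdot(F(t+\tau)-F(t))\le-b\,\frac{4\sin^2(\omega\tau/2)}{\omega^2}+\frac{b\tau^2}5\le-\frac{b\tau^2}5.$$
In particular, $x$ is injective modulo $T$.

Both $x$ and $F$ are Lipschitz in time. Hence, for some $\delta\in(0,1/2)$, all increments satisfy $\Delta x\cdot\Delta F\le-\delta(|\Delta x|^2+|\Delta F|^2)$. It follows that
$$|\Delta x+\delta\,\Delta F|^2\le(1-2\delta^2)|\Delta x|^2.$$
By Kirszbraun's theorem, the map $x(t)\mapsto x(t)+\delta F(t)$ extends to a contraction $E$ of $\mathbb R^n$. The game $f_0=(E-\mathrm{id})/\delta$ is Lipschitz and strongly stable, and $f_0(x(t))=F(t)$.

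*Step 5: Smoothing.* Keep $x$, $y$ and $\mu$ fixed, and add a continuous field $\varphi$ to $f_0$. This adds $\hat v=K(\varphi\circ x)$ to $v$. By (5), $\|\hat v\|_{C^1}\le C\sup_\Delta|\varphi|$. In view of (17), $y$ remains optimal if $\varphi$ is small and
$$\mathcal L\varphi:=\big(\hat v_i(t_i)-\hat v_{i-1}(t_i)\big)_i=0.$$

The images under $\mathcal L$ of constant fields span $\mathbf 1^\perp$. By the Stone-Weierstrass theorem, some polynomial field has $\varphi(x(t))$ uniformly close to $\dot p(t)$. By (17), its image has positive entries. Thus, $\mathcal L$ maps a finite-dimensional space of polynomial fields onto $\mathbb R^n$.

Mollifications of $f_0$ converge uniformly to $f_0$ and have the same modulus of strong stability. Correct a sufficiently fine mollification by a small field from that space, so that the resulting game $f$ satisfies $\mathcal L(f-f_0)=0$. This game is smooth and strongly stable on $\Delta$, and it admits the periodic path. ■

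### 8.6 Proof of Proposition 1

(a) For a finite mixture with weights $w_j$ on distinct positive rates $\rho_j$, the Laplace transform of $H$ is $\hat H(\zeta)=\sum_jw_j\rho_j/(\zeta+R+\rho_j)$. The function $1-\hat H$ has one zero between consecutive poles and one to the right of the last pole, each with positive derivative. Partial fractions applied to $\hat u=(1-\hat H)^{-1}-1$ show that the density of $u$ is a positive combination of exponentials.

Approximate a general mixing law weakly by finitely supported laws. The densities of $H$ converge pointwise and their masses converge, so they converge in $L^1$. The limit mass is below one, so the densities of $u$ also converge in $L^1$. Convexity passes to the limit.

(b) If $D$ jumps, then $H$ has an atom, and so does $u\ge H$.

(c) The density of $u$ is $e^{-Rs}u_0(s)$, where $u_0=\varphi+\varphi*u_0$ and $\varphi=-D'$. The function $u_0$ is continuous and positive on $[0,T]$. For $s>T$, $u_0(s)$ is a weighted average of earlier values. Thus, $u_0$ lies between two positive constants. Since $\varphi'$ is Lipschitz and compactly supported, differentiating the renewal equation shows that $u_0'$ and $u_0''$ are bounded. Hence, $R^2u_0-2Ru_0'+u_0''\ge0$ for large $R$. ■

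### 8.7 Proof of Theorem 3

*Step 1: A moving reference.* By convexity, $z(t)\in\Delta\cap\mathcal X$ for all $t$. The game
$$F_t(x)=f(x)-\alpha(t)x-\kappa(t)(x-z(t))$$
is strongly stable with modulus $\kappa(t)$. Let $r(t)$ be its unique Nash equilibrium in $\Delta$, and let $q(t)=F_t(r(t))$. Both are $\mathcal I_t$-measurable.

The point $r$ is the projection of $z+(f(r)-\alpha r)/\kappa$ onto $\Delta$. Moreover, $|\partial_tF_t|\le C\kappa\beta$ on $\Delta$, and strong stability gives $\kappa(t)|r(t)-r(t')|\le\sup_\Delta|F_t-F_{t'}|$. Therefore, with deterministic constants,
$$|r-z|\le C/\kappa,\qquad|\dot r|\le C\beta,\qquad|q|\le C,\qquad|\dot q|\le C\kappa\beta.\tag{19}$$
Let $e=x-r$ and $b=f(x)-f(r)-\alpha e$. Then
$$p=q-\kappa e+b,\qquad|b|\le C|e|.\tag{20}$$

*Step 2: Every path tracks the reference.* We prove that
$$\mathbb E\int_0^\infty\kappa^3|e|^2dt<\infty.\tag{21}$$
Fix a population $k$, and omit its index except in $e^k$. Let $\tilde v=v-\chi q$. Optimality of $y$ and measurability of $r$ give $\mathbb E[(y-r)\cdot v]\ge0$. The definition of $r$ gives $(y-r)\cdot q\le0$. Since $y-r=e^k+(\dot e^k+\dot r)/R$,
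$$0\le\mathbb E[(y-r)\cdot\tilde v]=\mathbb E\Big[e^k\cdot\Big(\tilde v-\frac{\dot{\tilde v}}R\Big)+\frac{\dot r\cdot\tilde v}R+\frac1R\frac d{dt}(e^k\cdot\tilde v)\Big].\tag{22}$$
The function $\kappa\beta$ is decreasing. Hence, (5), (19) and (20) give
$$\begin{aligned}\tilde v&=K(b-\kappa e^k)+O(\kappa\beta),\\ \tilde v-\dot{\tilde v}/R&=(I-H\star)(b-\kappa e^k)+O(\kappa\beta).\end{aligned}\tag{23}$$

For $t_0\ge0$ and $0<\delta\le\min(1,\min_kR^k)$, define
$$\|\varphi\|^2=\mathbb E\int_{t_0}^\infty\kappa^3e^{-\delta t}|\varphi|^2dt.$$
Since $\kappa$ increases, the operator $\varphi\mapsto\kappa(\cdot+s)\varphi(\cdot+s)/\kappa$ has norm at most $e^{\delta s/2}$. Consequently,
$$\|\kappa^{-1}H\star(\kappa\varphi)\|\le h_\delta\|\varphi\|,\qquad\|\kappa^{-1}K(\kappa\varphi)\|\le2\|\varphi\|,$$
where $h_\delta=\int e^{\delta s/2}H(ds)$. As $\delta\to0$, $h_\delta\to1-\chi<1$.

Let $\iota=\delta+1/\kappa(t_0)$. Then $\|b/\kappa\|\le C\iota\|e\|$ and $\|\tilde v/\kappa\|\le C(\|e\|+\|\beta\|)$. Multiply (22) by $\kappa^2e^{-\delta t}$ and integrate over $[t_0,\infty)$, treating the last term by parts. The logarithmic derivative of this weight is at most $\iota$ in absolute value. The boundary term at infinity vanishes by polynomial growth. Using (19) and (23), we obtain
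$$(1-h_\delta)\|e^k\|^2\le C_{t_0}+C\iota\|e\|^2+C\|\beta\|\big(\|e\|+\|\beta\|\big).$$
Here $C$ is independent of $t_0$ and $\delta$, and $C_{t_0}$ is independent of $\delta$.

The norm $\|e\|$ is finite because $e$ is bounded. Also, $\|\beta\|^2\le\int_0^\infty(1+t)^{-9/8}dt<\infty$. Sum over $k$ and fix $t_0$ large. For all small $\delta$, the term containing $\iota$ is absorbed by the left-hand side, so $\|e\|$ is bounded uniformly in $\delta$. Monotone convergence proves (21).

From now on, fix a sample path with $\int_0^\infty\kappa^3|e|^2dt<\infty$. Since $e$ is bounded and Lipschitz, $|e(t)|^3\le C\int_t^{t+1}|e|^2ds$. Together with the Cauchy-Schwarz inequality, this gives
$$\kappa(t)|e(t)|\to0,\qquad\int_0^\infty\beta|e|\,dt<\infty.\tag{24}$$
By (19), (20) and (24), $p-q\to0$ and the toll is bounded. Since $G(r,q)=0$, we also get $G(x,p)\to0$.

*Step 3: The anchor converges.* Let $\zeta(t)$ be the unique GNE of the game $x\mapsto f(x)-\alpha(t)x$. Strong stability gives $|\dot\zeta|\le C|\dot\alpha|/\alpha\le C/(1+t)$. For every $x^*\in\mathrm{GNE}(f,\mathcal X)$,
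$$\alpha\,\zeta\cdot(\zeta-x^*)\le(\zeta-x^*)\cdot f(\zeta)\le(\zeta-x^*)\cdot f(x^*)\le0,$$
so $|\zeta|\le|x^*|$. All limit points of $\zeta$ lie in $\mathrm{GNE}(f,\mathcal X)$, which is nonempty, compact and convex because $f$ is continuous and stable. Hence, $\zeta(t)\to x^\circ$.

Let $V=|z-\zeta|^2$. Since $z$ is feasible, $(z-\zeta)\cdot(f(z)-\alpha z)\le-\alpha V$. Nonexpansiveness of the projection onto $\Delta$ and (19) give
$$|r-\zeta|^2\le\Big|z-\zeta+\frac{f(r)-\alpha r}\kappa\Big|^2\le V-\frac{2\alpha}\kappa V+\frac C{\kappa^2}.$$
Moreover, since $\Pi$ is nonexpansive and fixes $\zeta$,
$$2(z-\zeta)\cdot(\Pi(x)-z)\le|\Pi(x)-\zeta|^2-V\le|r-\zeta|^2-V+C|e|.$$
Substituting these bounds and the schedules into (7), we obtain
$$\dot V\le-2(1+t)^{-15/16}\,V+\frac C{1+t}+C\beta|e|.$$
The damping coefficient has infinite integral, and $1/(1+t)$ is negligible relative to it. The last term is integrable by (24). Variation of constants gives $V\to0$. Finally, $x-z=e+(r-z)\to0$, so $x(t)\to x^\circ$. ■
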